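# Colour coherence from the value or lightness channel of Gaussian multivariate locally stationary 2D wavelet processes

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the coherence between the channels of a colour texture can be recovered once the texture has been converted to greyscale. For a weighted average of the channels it cannot. We show that it can for the value channel of HSV and the lightness channel of HSL. Consider a Gaussian multivariate locally stationary 2D wavelet process whose spectral matrices are positive definite at the two finest scales and are $o(4^{-j})$ as the scale $j$ grows. Within this class, the local law of any one pixelwise order statistic determines the number of channels and, up to one relabelling of them, every mean, auto-spectrum and coherence. No genericity condition is needed, and the statement becomes false if $o(4^{-j})$ is replaced by $O(4^{-j})$. For a fixed number of nondegenerate scales and Lipschitz spectra, we estimate these quantities consistently from one $R\times R$ greyscale image. If no relabelling preserves the local parameters, the error is $O(R^{-1/2})$, which is the minimax rate even with the full colour image.

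**Keywords** Random field · Local coherence · Colour texture · Identifiability · Order statistics · Wavelets

## 1 Introduction

Locally stationary wavelet models describe how the variance of a process is shared between scales and locations. They were introduced for time series by Nason et al. (2000) and extended to several channels by Sanderson et al. (2010) and Park et al. (2014). Recent developments include partial canonical coherence (Wu et al. 2026) and dependence over networks (Jiménez-Varón et al. 2026). These multivariate methods all start from observations of the individual channels.

In two dimensions, Eckley et al. (2010) gave a model for greyscale texture, and Taylor et al. (2016) gave its colour counterpart, the LS2Wmv process. With three channels the latter has six spectral parameters for each scale and direction, where the greyscale model has one. It is natural to suppose that converting an image to greyscale destroys the other five.

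In this article we show that this depends on the conversion. The grey level of the HSV colour space is the largest of the red, green and blue values. It records neither the other two values nor which channel supplied the maximum. Nevertheless, for Gaussian textures satisfying a nondegeneracy condition at fine scales and a decay condition at coarse scales, its law determines the whole local wavelet cross-spectrum up to the names of the channels (Theorem 1). The decay threshold is sharp (Proposition 2). With finitely many nondegenerate scales, and away from parameters that have a symmetry between channels, the conversion does not even change the minimax rate of estimation (Theorem 2).

The closest earlier work concerns identifying a normal distribution from its maximum or minimum; see the survey of Mukherjea (2010). One strand, going back to Nádas (1971) and Basu and Ghosh (1978), treats what would here be a single pixel. It includes three components with negative correlations (Davis 2007) and any number of centred components with a common correlation (Dai and Mukherjea 2001). Another strand treats coordinatewise maxima of *independent* normal vectors (Anderson and Ghurye 1978; Mukherjea and Stephens 1990), which here would mean zero coherence. Neither can recover scale-specific coherence, since one pixel sees only the sum of the spectral matrices.

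We allow any number of dependent channels, which may all have the same marginal law, and we draw the missing information from the spatial arrangement of the pixels. This is loosely analogous to the use of covariates in competing risks by Heckman and Honoré (1989). It differs from the work of de Queiroz and Braun (2006), who design a conversion that deliberately embeds colour in a grey image.

Section 2 sets out the model and the identification results. Section 3 treats estimation, and Sect. 4 applies the results to standard colour spaces. Proofs are in the appendix.

## 2 The greyscale image of an LS2Wmv process

### 2.1 The model

Fix a Daubechies wavelet, possibly the Haar wavelet. Let $\eta=(j,l)$ index a scale $j\ge1$ and a direction $l\in\{v,h,d\}$. Write $\psi_\eta$ for the discrete non-decimated wavelets and $\Psi_\eta$ for their autocorrelations. With Gaussian increments and an added local mean, the $m$-channel model of Taylor et al. (2016) on an $R\times R$ lattice is

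$$X_{r,R}=\mu(r/R)+\sum_\eta\sum_u\psi_{\eta,u-r}\,S_\eta(u/R)^{1/2}\xi_{\eta,u}.\tag{1}$$

Here the $\xi_{\eta,u}$ are independent standard normal $m$-vectors. The positive semidefinite matrix $S_\eta$ holds the local auto- and cross-spectra, and the coherence is

$$\rho_\eta^{a,b}=S_\eta^{a,b}\big/\big(S_\eta^{a,a}S_\eta^{b,b}\big)^{1/2}.$$

The behaviour of (1) near a rescaled location $z$ is governed by the local parameter $\theta=\theta(z)=(\mu(z),\{S_\eta(z)\})$.

**Definition 1** The *local field* with parameter $\theta$ is the stationary Gaussian field $Y=(Y_r^{(1)},\dots,Y_r^{(m)})_{r\in\mathbb Z^2}$ with mean $\mu$ and cross-covariances

$$c^{a,b}(\tau)=\sum_\eta S_\eta^{a,b}\Psi_\eta(\tau).$$

For $1\le k\le m$, its *rank-$k$ greyscale* is the scalar field $V$ in which $V_r$ is the $k$th largest of $Y_r^{(1)},\dots,Y_r^{(m)}$.

The channels are in phase and the wavelets are tensor products, so

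$$c^{a,b}(\tau)=c^{b,a}(\tau)=c^{a,b}(\pm\tau_1,\pm\tau_2).\tag{2}$$

A permutation $\sigma$ of the channels sends $\theta$ to a relabelled parameter $\sigma\theta$ and leaves the law of $V$ unchanged. Identification up to such a permutation is therefore the most one can ask.

#### 2.1.1 Assumptions on the local spectrum

**(A1)** $S_\eta$ is positive definite for $j=1,2$ and every direction.

**(A2)** $4^jS_\eta\to0$ as $j\to\infty$.

Assumption (A2) holds whenever only finitely many scales are active, however the power is divided among them. Some nondegeneracy such as (A1) is needed: if $Y^{(3)}=\lambda Y^{(1)}+(1-\lambda)Y^{(2)}$, the maximum does not depend on $\lambda\in(0,1)$.

### 2.2 Identifying the cross-channel structure

**Theorem 1** *Let $Y$ and $\tilde Y$ be local fields for the same wavelet, with $m$ and $\tilde m$ channels and parameters $\theta$ and $\tilde\theta$, both satisfying (A1) and (A2). Suppose that the rank-$k$ greyscale of $Y$ has the same law as the rank-$\tilde k$ greyscale of $\tilde Y$. Then $m=\tilde m$ and $\tilde\theta=\sigma\theta$ for some permutation $\sigma$.*

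The same permutation serves for all scales and directions. The first step of the proof uses the following objects.

**Definition 2** Let $\Lambda\subset\mathbb Z^2$ be finite. A labelling $p:\Lambda\to\{1,\dots,m\}$ defines the *mosaic* $Y^p=(Y_r^{(p_r)})_{r\in\Lambda}$.

**Proposition 1** *Let $Y$ and $\tilde Y$ be multichannel Gaussian fields with nonsingular laws on $\Lambda$. If a rank greyscale of $Y$ and a rank greyscale of $\tilde Y$ have the same law on $\Lambda$, then every mosaic of $Y$ on $\Lambda$ has the law of some mosaic of $\tilde Y$.*

When the channels have distinct (mean, variance) pairs, two-pixel mosaics already reveal $c^{a,b}(\tau)$ for $\tau\ne0$. In general they do not, because Proposition 1 gives only an unlabelled set of laws, without multiplicities. Channels with equal means and variances are a standard case, and occur in the simulated LS2Wmv textures of Taylor et al. (2016).

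The main work is to construct a single mosaic that can be imitated only by relabelling it. We show that a large square taken from one channel must be matched by a square taken from one channel. We then show that this matching passes through the corners where squares touch. Chains of squares can cross at corners, so every channel can be brought next to every other.

White noise has spectrum $4^{-j}$, so it lies just outside (A2). At that boundary the theorem fails.

**Proposition 2** *For every $m\ge2$ there are two local fields, satisfying (A1) and $S_\eta=O(4^{-j})$, whose rank-$k$ greyscales have the same law for every $k$ and which have the following property. At every scale $j\ge2$, the coherence $\rho_\eta^{1,2}$ is $1/3$ for the first field and $-1/5$ for the second, and all other pairs of channels have coherence zero.*

## 3 Estimation theory for greyscale observations

Fix $m\ge2$, a rank $k$, a number of scales $J\ge2$ and $\kappa\in(0,1)$. Let $\Theta$ be the compact set of parameters with

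$$|\mu|\le\kappa^{-1},\qquad \kappa I\preceq S_\eta\preceq\kappa^{-1}I\ \ (j\le J),\qquad S_\eta=0\ \ (j>J).$$

We regard $\Theta$ as a subset of the Euclidean space of $\mu$ and the $3J$ symmetric matrices, and measure error by

$$\operatorname{dist}(\theta,\tilde\theta)=\min_\sigma|\theta-\sigma\tilde\theta|.$$

Call $\theta$ *asymmetric* if $\sigma\theta=\theta$ only for the identity permutation. For a fixed $K>0$ and $\Theta_0\subset\Theta$, let $\mathcal L(\Theta_0)$ be the class of $K$-Lipschitz maps $\theta:[0,1]^2\to\Theta_0$.

We observe only $V_{r,R}$, the $k$th largest channel of (1). The proof of Theorem 1 supplies one finite window $\Lambda$ for which

$$F_\theta(t)=\mathbb P_\theta(V_r\le t_r\text{ for all }r\in\Lambda)$$

determines each $\theta\in\Theta$ up to relabelling. Fix $z\in(0,1)^2$, and let $N_R$ be a square of pixels of side $\lfloor R^{1/2}\rfloor$ containing $[zR]$. Put

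$$\hat F(t)=\frac1{|N_R|}\sum_{u\in N_R}\mathbf 1\{V_{u+r,R}\le t_r\text{ for all }r\in\Lambda\}.$$

Let $\hat\theta$ be a measurable minimiser of $\|\hat F-F_\theta\|$ over $\Theta$. The norm is that of $L^2$ for the standard Gaussian measure on $\mathbb R^\Lambda$.

**Theorem 2** *In this setting the following hold as $R\to\infty$.*

1. *We have $\sup_{\mathcal L(\Theta)}\mathbb E\operatorname{dist}(\hat\theta,\theta(z))^2\to0$.*
2. *If $\Theta_0\subset\Theta$ is compact and all its points are asymmetric, then*
$$\sup_{\mathcal L(\Theta_0)}\mathbb E\operatorname{dist}(\hat\theta,\theta(z))^2=O(R^{-1}).$$
3. *If $\Theta_0\subset\Theta$ has nonempty interior, there is $c>0$ such that, for large $R$, every estimator $\check\theta$ based on the full colour image satisfies*
$$\sup_{\mathcal L(\Theta_0)}\mathbb E\operatorname{dist}(\check\theta,\theta(z))^2\ge cR^{-1}.$$

*All three statements also hold with the array of coherences in place of $\theta$.*

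### 3.1 Example

Take three zero-mean channels and $J=2$. Let $P_1$ and $P_2$ be the correlation matrices with off-diagonal entries $(0.2,0.4,0)$ and $(0.1,0.2,0.3)$. The first texture has $S_\eta=2P_1$ at scale 1 and $S_\eta=2P_2$ at scale 2. The second has the two scales exchanged.

Each individual channel has the same law, as a field, in the two textures. So does the average of the channels, because the entries of $P_1$ and $P_2$ have equal sums. The colour distribution at a pixel is also the same, with covariance $6(P_1+P_2)$, so the one-pixel distribution of no greyscale conversion separates the textures.

However, the two parameters are asymmetric and are not relabellings of each other. By Theorem 1 their value channels have different laws as fields. By Theorem 2 the value channel recovers both matrices, each at its correct scale and up to a common relabelling, at rate $R^{-1/2}$.

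## 4 Application to standard colour spaces

A linear greyscale $\sum_aw_aY^{(a)}$, such as luma or mean intensity, is Gaussian. Its law depends only on $w^\top\mu$ and the numbers $w^\top S_\eta w$, so it does not identify the coherences. The HSV value $\max_aY^{(a)}$ and the HSL lightness $\frac12(\max_aY^{(a)}+\min_aY^{(a)})$ behave differently.

**Corollary 1** *Among three-channel local fields satisfying (A1) and (A2), the law of the value channel determines $\theta$ up to relabelling. So does the law of the lightness channel. In the setting of Sect. 3, each admits an estimator satisfying parts 1 and 2 of Theorem 2.*

*Proof* Value is the rank-1 greyscale. Lightness is the median of the three pairwise averages of the channels. It is therefore the rank-2 greyscale of $TY$, where $T=(\mathbf 1\mathbf 1^\top-I)/2$. The matrix $T$ is invertible and commutes with permutation matrices. The map $(\mu,S_\eta)\mapsto(T\mu,TS_\eta T)$ preserves (A1) and (A2), and sends $\Theta$ into a set of the same form with a smaller $\kappa$. Apply the theorems to the transformed field and transform back. ∎

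Coherence is unchanged by positive gains and offsets in the individual channels. It is therefore identified, up to relabelling, even if an unknown white balance was applied before the conversion.

## 5 Conclusion

For Gaussian LS2Wmv textures satisfying (A1) and (A2), the value and lightness channels retain the whole local parameter apart from the channel labels. The information lies in their non-Gaussian joint distributions at several pixels.

These are theoretical results for exact Gaussian pixel values. The window $\Lambda$ is large, and we make no claim about the constants in Theorem 2 or about performance on quantised photographs. At parameters with a symmetry we have proved consistency but have not determined the optimal rate.

## A Proofs

Frequency integrals are taken with respect to normalised Lebesgue measure. Let $m_0$ be the low-pass filter, and put

$$\alpha=|m_0|^2,\qquad \beta=1-\alpha=\alpha(\cdot+\pi).$$

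For Daubechies wavelets, $\alpha$ is an even trigonometric polynomial with values in $[0,1]$ and mean $1/2$, and it equals $1$ only at frequency zero. Write $(\alpha\otimes\beta)(\omega)=\alpha(\omega_1)\beta(\omega_2)$. Equation (18) of Taylor et al. (2016) can be written as

$$\hat\Psi_{1,v}=4\beta\otimes\alpha,\qquad\hat\Psi_{1,h}=4\alpha\otimes\beta,\qquad\hat\Psi_{1,d}=4\beta\otimes\beta,$$
$$\hat\Psi_{j+1,l}(\omega)=4(\alpha\otimes\alpha)(\omega)\,\hat\Psi_{j,l}(2\omega).$$

Telescoping gives

$$\sum_{j\le J}\sum_l4^{-j}\hat\Psi_{j,l}(\omega)=1-\prod_{i=0}^{J-1}(\alpha\otimes\alpha)(2^i\omega)\le1.\tag{3}$$

The product decreases with $J$. It has integral $4^{-J}$, because discrete father wavelets have unit norm. Hence the left side of (3) tends to $1$ almost everywhere.

By (3) and (A2), the spectral density $f=\sum_\eta S_\eta\hat\Psi_\eta$ converges uniformly. It is therefore continuous, with $f(0)=0$. By (A1) there is $\kappa>0$ such that

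$$f\succeq4\kappa(1-\alpha\otimes\alpha)I.\tag{4}$$

In particular, all finite-dimensional laws of $Y$ are nonsingular.

### Proof of Proposition 1

Let $\Phi_\Omega$ be the centred normal distribution function with nonsingular covariance $\Omega$, taken to be $1$ in dimension zero. Let $\mathcal G$ be the real span of the functions $s\mapsto\Phi_\Omega(sx+y)$ on $\mathbb R$, over all dimensions, all $\Omega$ and all vectors $x,y$. Let $\mathcal Q$ be the set of real polynomials $Q(s)$ of degree at most two with $Q(0)=0$.

**Lemma 1** *Suppose that a finite sum $\sum_{i\ge0,\,Q\in\mathcal Q}s^ie^{Q(s)}G_{i,Q}(s)$, with $G_{i,Q}\in\mathcal G$, vanishes identically. Then every $G_{i,Q}$ is zero.*

The proof combines two classical arguments. One is Liouville's, that Gaussian integrals are not elementary (see Rosenlicht 1972). The other gives the linear independence of iterated integrals (see Deneufchâtel et al. 2011).

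*Proof* Call $\ell=e^Q$ a *letter* if $Q\in\mathcal Q$ has degree exactly two. For words $w$ in these letters, define entire functions by

$$I_\emptyset=1,\qquad I_{\ell w}(s)=\int_0^s\ell\, I_w.$$

Conditioning on one coordinate gives

$$\partial_i\Phi_\Omega(x)=\varphi_i(x_i)\,\Phi_{\Omega_i}\big(x_{-i}-\Omega_{-i,i}\,x_i/\Omega_{ii}\big),\tag{5}$$

where $\varphi_i$ is the marginal density and $\Omega_i$ the conditional covariance. So the derivative of $\Phi_\Omega(sx+y)$ is a real combination of terms, each a letter times a function of the same form in one dimension fewer. By induction, $\mathcal G$ lies in the real span of the $I_w$.

The functions $s^ie^{Q(s)}$ have distinct orders of growth at $+\infty$, so they are linearly independent. Let $\mathbb K$ be the field of meromorphic functions that they generate over $\mathbb R$. It is closed under differentiation.

We claim that no nontrivial real combination of letters has a primitive in $\mathbb K$. Suppose one does. Take a $\mathbb Z$-basis $Q_1,\dots,Q_n$ of the additive group generated by the finitely many exponents involved. The functions $E_i=e^{Q_i}$ are algebraically independent over $\mathbb R(s)$, by the linear independence just noted. Expand the primitive as a formal iterated Laurent series in $E_1,\dots,E_n$ over $\mathbb R(s)$. Termwise differentiation of such series is a derivation that extends ordinary differentiation.

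Comparing coefficients of a letter $e^Q$ in the combination, we obtain a rational function $g$ for which $g'+Q'g$ is a nonzero constant. A pole of $g$ would give this expression a pole. A nonzero polynomial $g$ would give it positive degree, since $Q'$ has degree one. This proves the claim.

Next we show that the $I_w$ are linearly independent over $\mathbb K$. Otherwise choose a nontrivial relation $\sum_w\lambda_wI_w=0$ whose greatest word length $N$ is minimal and, subject to that, with the fewest words of length $N$. Clearly $N\ge1$. Divide through so that one word $\ell_0w_0$ of length $N$ has coefficient $1$. Differentiating,

$$\sum_w\Big(\lambda_w'+\sum_\ell\ell\,\lambda_{\ell w}\Big)I_w=0.$$

This relation has no word longer than $N$ and fewer words of length $N$, so all its coefficients vanish. Thus $\lambda_w$ is constant for words of length $N$, and $\lambda_{w_0}'=-\sum_\ell\lambda_{\ell w_0}\ell$. Since $\lambda_{\ell_0w_0}=1$, this contradicts the claim.

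Finally, write $G_{i,Q}=\sum_wg_{i,Q,w}I_w$ with real coefficients. Independence over $\mathbb K$ gives $\sum_{i,Q}g_{i,Q,w}s^ie^Q=0$ for each $w$, so every $g_{i,Q,w}$ is zero. ∎

We now prove the proposition. Ties between channels have probability zero, so $(V_r)_{r\in\Lambda}$ has density

$$\sum_p\phi_p(t)\,G_p(t).\tag{6}$$

Here $\phi_p$ is the density of $Y^p$, and $G_p(t)$ is the conditional probability, given $Y^p=t$, that channel $p_r$ has rank $k$ at every $r$. Split this event according to which $k-1$ channels exceed $t_r$ at each pixel, and change the signs of those variables. This expresses $G_p$ as a nonempty finite sum of terms $\Phi_\Omega(At+y)$. In particular, $G_p$ is continuous and strictly positive.

Distinct Gaussian densities $\phi$ have distinct polynomials $\log\{\phi(t)/\phi(0)\}$. Call $x\in\mathbb R^\Lambda$ *separating* if the distinct polynomials arising from mosaics of $Y$ and $\tilde Y$ take distinct values at $x$. Such points are dense.

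Equate the two densities (6) on the line $t=sx$, with $x$ separating. If $\phi_p$ were not the density of a mosaic of $\tilde Y$, Lemma 1 would give

$$\sum_{q:\ \phi_q=\phi_p}G_q(sx)=0,$$

which contradicts positivity. ∎

### Proof of Theorem 1

**Lemma 2** *Let $\delta=\sum_\eta\Delta_\eta\Psi_\eta$ with real coefficients $\Delta_\eta=o(4^{-j})$.*

*(a) If $\delta(\tau)=0$ for all $\tau\ne0$, then every $\Delta_\eta$ is zero.*

*(b) If $\delta(\tau)=0$ whenever $\tau_1\tau_2\ne0$, then $\Delta_\eta=0$ for $j\ge2$. Consequently $\delta$ is supported in $[-\deg\alpha,\deg\alpha]^2$ and sums to zero.*

*Proof* By (3), $\hat\delta$ is continuous and $\hat\delta(0)=0$. Put $x_l=4\Delta_{1,l}$ and $\delta_1=\sum_{j,l}4\Delta_{j+1,l}\Psi_{j,l}$. Then

$$\hat\delta=x_v\,\beta\otimes\alpha+x_h\,\alpha\otimes\beta+x_d\,\beta\otimes\beta+(\alpha\otimes\alpha)\,\hat\delta_1(2\,\cdot).\tag{7}$$

The values of $\hat\delta$ at $(\pi,0)$, $(0,\pi)$ and $(\pi,\pi)$ are $x_v$, $x_h$ and $x_d$.

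In case (a), $\hat\delta$ is constant and hence zero. So the $x_l$ vanish and $\delta_1=0$. Induction on the scale finishes the proof.

In case (b), $\hat\delta(\omega)=u_1(\omega_1)+u_2(\omega_2)$ for continuous functions with $u_1(0)=u_2(0)=0$. Thus $u_1(\pi)=x_v$, $u_2(\pi)=x_h$ and $x_d=x_v+x_h$. Setting $\omega_2=\pi$ in (7) gives $u_1=x_v\beta$, and likewise $u_2=x_h\beta$. The first three terms of (7) therefore already add up to $\hat\delta$. Hence $\delta_1=0$, and (a) applies to $\delta_1$. ∎

Divide the nonzero lags into three classes: those on the horizontal axis, those on the vertical axis, and the rest. There are only finitely many functions $c^{a,b}$ and $\tilde c^{a,b}$, so we may fix an integer $L\ge\deg\alpha$ with the following property.

**(L)** If two of these functions agree at the lags of one class that lie in $[-L,L]^2$, they agree on that whole class.

Take $\kappa$ so that (4) holds for both fields. Write $e_b$ for the $b$th coordinate vector.

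**Lemma 3** *There is $n>L$ with the following property. Let $B$ be an $n\times n$ square, $a$ a channel of $Y$, and $q$ a labelling of $B$ by channels of $\tilde Y$ such that*

$$\tilde c^{\,q_r,q_{r'}}(r-r')=c^{a,a}(r-r')\qquad\text{for all }r,r'\in B.\tag{8}$$

*Then $q$ takes a constant value $b$, and $\tilde c^{b,b}=c^{a,a}$.*

*Proof* *Step 1: a large constant rectangle spreads.* Suppose that $q=b$ on a rectangle $U\subset B$ with both sides at least $n_0$, where $n_0>2L$ is chosen below. By (8) and (L), $\tilde c^{b,b}=c^{a,a}$.

Let $H\subset B$ be a row of the same width as $U$, lying immediately above or below it. For $r\in H$ put

$$\delta_r=\tilde c^{\,q_r,b}-\tilde c^{b,b},\qquad D_r=\tilde Y_r^{(q_r)}-\tilde Y_r^{(b)}.$$

If $\tau\in[-L,L]^2$ and $\tau_2\neq0$, one of the pixels $r+(\pm\tau_1,\pm\tau_2)$ lies in $U$. Hence $\delta_r(\tau)=0$ by (2) and (8). By (L), $\delta_r$ vanishes whenever $\tau_2\ne0$. Lemma 2(b) then shows that $\delta_r$ is supported in $[-L,L]\times\{0\}$ and sums to zero.

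Using (8) again, for $r,r'\in H$ we have

$$\operatorname{Cov}(D_r,D_{r'})=-\delta_r(r-r')-\delta_{r'}(r-r').\tag{9}$$

Therefore

$$\operatorname{Var}\sum_{r\in H}D_r=-2\sum_{r\in H}\sum_{r'\in H}\delta_r(r-r').$$

The inner sum vanishes unless $r$ is among the $L$ pixels at either end of $H$. The variance is thus at most

$$C_1=8L(2L+1)\max_{b'}\tilde c^{b',b'}(0),$$

whatever the length of $H$.

For a lower bound, let $\hat x(\omega_1)=\sum_{r\in H}(e_{q_r}-e_b)\exp(ir_1\omega_1)$. Apply (4) and integrate out $\omega_2$ to get

$$\operatorname{Var}\sum_{r\in H}D_r\ge4\kappa\int\Big(1-\frac{\alpha(\omega_1)}2\Big)|\hat x(\omega_1)|^2\ge4\kappa\,\#\{r\in H:q_r\ne b\}.$$

So at most $C_1/(4\kappa)$ pixels of $H$ have a label other than $b$. Choose $n_0>2L$ with

$$n_0\ge(L+1)\{1+C_1/(4\kappa)\}.$$

Then $H$ contains a run of $L$ consecutive pixels labelled $b$.

Let $r\in H$ be adjacent to such a run. By (2) and (8), $\delta_r(\tau_1,0)=0$ for $1\le|\tau_1|\le L$. Since $\delta_r$ sums to zero, $\delta_r(0)=0$ too. Then (9) gives $\operatorname{Var}D_r=0$, and nonsingularity forces $q_r=b$. Repeating this, the run fills $H$. The same argument applies to columns, so $U$ grows to the whole of $B$.

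*Step 2: such a rectangle exists.* Let $x_r=e_{q_r}$ for $r\in B$ and $x_r=0$ elsewhere, so that $\int|\hat x|^2=n^2$. By (4) and (8),

$$4\kappa\int(1-\alpha\otimes\alpha)|\hat x|^2\le\operatorname{Var}\sum_{r\in B}\tilde Y_r^{(q_r)}=\operatorname{Var}\sum_{r\in B}Y_r^{(a)}=o(n^2).\tag{10}$$

The last equality is Fejér's theorem, since $f$ is continuous and $f(0)=0$. The bound does not depend on $q$.

The function $1-\alpha\otimes\alpha$ vanishes only at the origin. By compactness there is $C_2$ such that

$$|1-e^{i\omega_1}|^2+|1-e^{i\omega_2}|^2\le\frac1{2n_0^2}+C_2\,(1-\alpha\otimes\alpha)(\omega).$$

Multiply by $|\hat x|^2$ and integrate. By Parseval's identity and (10), at most $n^2/(2n_0^2)+o(n^2)$ pairs of neighbouring pixels in $B$ have different labels. But $B$ contains $\lfloor n/n_0\rfloor^2$ disjoint squares of side $n_0$. For large $n$, one of them contains no such pair, and $q$ is constant on it. Step 1 now applies. ∎

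We can now construct the mosaic. Tile $\mathbb Z^2$ by the blocks $B(i,i')=n(i,i')+\{0,\dots,n-1\}^2$. For each $a=1,\dots,m$, give the label $a$ to the two diagonals of blocks

$$B(i,\,2a+i)\quad\text{and}\quad B(i,\,2a+1-i),\qquad|i|\le m.$$

The two block indices have even sum on diagonals of the first kind and odd sum on those of the second, so no block is labelled twice. Let $\Lambda$ be the union of these blocks and $p^*$ the resulting labelling. It has two properties.

* **(P1)** The blocks labelled $a$ are connected through shared corners or edges. Indeed, consecutive blocks of a diagonal share a corner, and $B(0,2a)$ shares an edge with $B(0,2a+1)$.
* **(P2)** For all $a,a'$, the block $B(a'-a,\,a'+a)$ has label $a$, and its right-hand and upper neighbours have label $a'$. Hence every nonzero lag in $[-L,L]^2$ occurs, up to the signs in (2), between a pixel labelled $a$ and a pixel labelled $a'$.

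**Lemma 4** *If $\tilde Y^q$ has the law of $Y^{p^*}$, then $q=\sigma\circ p^*$ for an injective map $\sigma$ such that*

$$\tilde\mu_{\sigma(a)}=\mu_a,\qquad\tilde S_\eta^{\sigma(a),\sigma(a')}=S_\eta^{a,a'}\qquad\text{for all }a,a',\eta.$$

*Proof* By Lemma 3, $q$ is constant on each block. Consider two blocks with $p^*=a$ that share a corner or an edge, and let $q$ take the values $b$ and $b'$ on them. Lemma 3 also gives $\tilde c^{b,b}=\tilde c^{b',b'}=c^{a,a}$.

Every off-axis lag in $[-L,L]^2$ occurs, up to signs, between these two blocks. By (L), $\tilde c^{b,b'}=c^{a,a}$ off the axes. So $\tilde c^{b,b}+\tilde c^{b',b'}-2\tilde c^{b,b'}$ vanishes off the axes, and Lemma 2(b) gives

$$(e_b-e_{b'})^\top\tilde S_\eta(e_b-e_{b'})=0\qquad\text{for }j=2.$$

By (A1), $b=b'$. Property (P1) now shows that $q=\sigma\circ p^*$ for some map $\sigma$.

The means agree because the two mosaics have the same law. By (P2) and (L), $\tilde c^{\sigma(a),\sigma(a')}=c^{a,a'}$ at every nonzero lag, and Lemma 2(a) gives equality of the spectra. If $\sigma$ were not injective, each $S_\eta$ would have two equal rows, contrary to (A1). ∎

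Proposition 1 provides a labelling $q$ to which Lemma 4 applies, so $m\le\tilde m$. Exchanging the two fields gives $m=\tilde m$. Hence $\sigma$ is a permutation, and Theorem 1 follows. ∎

### Proof of Proposition 2

Let $W$ and $D$ be independent centred stationary Gaussian fields with spectral densities $2$ and $1+2\beta\otimes\beta$. Put $\tilde D_r=(-1)^{r_1+r_2}D_r$, which has spectral density $1+2\alpha\otimes\alpha$. By the limit of (3), the three fields have the following normalised wavelet spectra $4^jS_\eta$.

| Field | $\eta=(1,v),(1,h)$ | $\eta=(1,d)$ | $j\ge2$ |
|---|---|---|---|
| $W$ | 2 | 2 | 2 |
| $D$ | 1 | 3 | 1 |
| $\tilde D$ | 1 | 1 | 3 |

Take $Y=(W+D,\,W-D)$ and $\tilde Y=(W+\tilde D,\,W-\tilde D)$. Append to both the same $m-2$ independent white noise channels. At each pixel the two fields have the same unordered values, so their rank greyscales coincide.

All the spectral matrices are positive definite and of order $4^{-j}$. For $j\ge2$ the coherence between the first two channels is $(2-1)/(2+1)$ for $Y$ and $(2-3)/(2+3)$ for $\tilde Y$. ∎

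### Proof of Theorem 2

Choose $L$ so that $[-L,L]^2$ contains the support of every $\Psi_\eta$ with $j\le J$. Then (L) holds for all pairs of parameters in $\Theta$. The constants $C_1$, $n_0$, $C_2$ and the $o(n^2)$ term in (10) can also be taken uniform over $\Theta$. So one choice of $n$, $\Lambda$ and $p^*$ serves for all of $\Theta$. By Proposition 1 and Lemma 4,

$$F_\theta=F_{\tilde\theta}\iff\operatorname{dist}(\theta,\tilde\theta)=0.\tag{11}$$

A Gaussian density, viewed as an element of $L^1$, is a continuously differentiable function of its mean and nonsingular covariance. Therefore $\theta\mapsto F_\theta$ is continuously differentiable, in the norm $\|\cdot\|$, on a neighbourhood of $\Theta$.

**Lemma 5** *The derivative of $\theta\mapsto F_\theta$ is injective at every asymmetric $\theta\in\Theta$.*

*Proof* Let a dot denote differentiation in a direction $(\dot\mu,\{\dot S_\eta\})$, and suppose that $\dot F=0$. The function $F_\theta(t)$ is jointly smooth in $(\theta,t)$, so differentiating in $t$ and using (6) gives

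$$\sum_p\phi_p(t)\{\zeta_p(t)G_p(t)+\dot G_p(t)\}=0,\qquad\zeta_p=\dot\phi_p/\phi_p.\tag{12}$$

Let $\mu_p$ and $\Sigma_p$ be the mean and covariance of $Y^p$. The score $\zeta_p$ is a polynomial of degree at most two, with quadratic part $\frac12t^\top\Sigma_p^{-1}\dot\Sigma_p\Sigma_p^{-1}t$.

By the identity of Plackett (1954), each term $\Phi_\Omega(At+y)$ of $G_p$ has derivative

$$\sum_i(\dot At+\dot y)_i\,\partial_i\Phi_\Omega+\tfrac12\sum_{i,i'}\dot\Omega_{ii'}\,\partial_i\partial_{i'}\Phi_\Omega.\tag{13}$$

Restrict to a line $t=sx$ with $x$ separating for the mosaics of $Y$. By (5) and (13), $\phi_p\dot G_p$ is a sum of terms $s^ie^QG$ with $Q\in\mathcal Q$, $G\in\mathcal G$ and $i\le1$. So only the scores contribute terms in $s^2$.

Put $Q^*(s)=\log\{\phi_{p^*}(sx)/\phi_{p^*}(0)\}$. By Lemma 4 with $\tilde Y=Y$, and by asymmetry, no other labelling has the density $\phi_{p^*}$. Apply Lemma 1 to the coefficient of $s^2e^{Q^*}$ in (12). Since $G_{p^*}>0$, we obtain

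$$x^\top\Sigma_{p^*}^{-1}\dot\Sigma_{p^*}\Sigma_{p^*}^{-1}x=0.$$

Separating points are dense, so $\dot\Sigma_{p^*}=0$. By (P2) and the choice of $L$, every $\dot c^{a,a'}$ vanishes at all nonzero lags. Lemma 2(a) gives $\dot S_\eta=0$ for all $\eta$.

The matrices $A$ and $\Omega$ do not depend on the mean, so now $\dot A=0$ and $\dot\Omega=0$. Thus (13) contributes only terms with $i=0$, while $\zeta_p$ is affine with linear part $t^\top\Sigma_p^{-1}\dot\mu_p$. The coefficient of $se^{Q^*}$ gives $\dot\mu_{p^*}=0$ in the same way. Every channel occurs in $p^*$, so $\dot\mu=0$. ∎

*Upper bounds.* For large $R$, the pixels used by $\hat F$ are far from the image boundary and within $O(R^{1/2})$ of $zR$. For two such pixels, the Lipschitz condition gives

$$\operatorname{Cov}(X_{r,R},X_{r',R})=\sum_{\eta,u}S_\eta(u/R)\psi_{\eta,u-r}\psi_{\eta,u-r'}=\sum_\eta S_\eta(z)\Psi_\eta(r-r')+O(R^{-1/2}).$$

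Their means are $\mu(z)+O(R^{-1/2})$. The $L^1$ smoothness of Gaussian densities then gives $\mathbb E\hat F(t)=F_{\theta(z)}(t)+O(R^{-1/2})$.

The field (1) has a fixed finite range of dependence, so $\operatorname{Var}\hat F(t)=O(|N_R|^{-1})=O(R^{-1})$. Both bounds are uniform in $t$ and over $\mathcal L(\Theta)$. By the definition of $\hat\theta$,

$$\mathbb E\|F_{\hat\theta}-F_{\theta(z)}\|^2\le4\,\mathbb E\|\hat F-F_{\theta(z)}\|^2=O(R^{-1}).\tag{14}$$

By (11) and compactness, $\|F_\theta-F_{\tilde\theta}\|$ is bounded away from zero on $\{\operatorname{dist}(\theta,\tilde\theta)\ge\varepsilon\}$ for each $\varepsilon>0$. As $\Theta$ is bounded, (14) proves part 1.

For part 2 it suffices to find $C$ such that

$$\operatorname{dist}(\theta,\tilde\theta)\le C\|F_\theta-F_{\tilde\theta}\|\qquad\text{for all }\theta\in\Theta_0,\ \tilde\theta\in\Theta.$$

If there is none, there are pairs $(\theta_i,\tilde\theta_i)$ with $\|F_{\theta_i}-F_{\tilde\theta_i}\|/\operatorname{dist}(\theta_i,\tilde\theta_i)\to0$. Pass to convergent subsequences. By (11), after relabelling $\tilde\theta_i$, both sequences have the same limit $\theta\in\Theta_0$. Along a further subsequence, $(\tilde\theta_i-\theta_i)/|\tilde\theta_i-\theta_i|$ converges to a unit vector. Continuous differentiability puts this vector in the kernel of the derivative at $\theta$, contradicting Lemma 5.

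The coherences are Lipschitz functions on $\Theta$ and commute with relabelling, so both upper bounds carry over to them.

*Lower bound.* Let $\theta^0$ be a constant map whose value is interior to $\Theta_0$. Obtain $\theta^1(z')$ from it by adding

$$\varepsilon\,\big(R^{-1/2}-|z'-z|\big)_+$$

to the $(1,2)$ and $(2,1)$ entries of one matrix $S_\eta$ with $j\le J$. For small fixed $\varepsilon$ and large $R$, both maps lie in $\mathcal L(\Theta_0)$.

Under both hypotheses, the colour image is the same function of the independent vectors $S_\eta(u/R)^{1/2}\xi_{\eta,u}$. Only $O(R)$ of these vectors change in law, each by a Kullback–Leibler divergence of $O(\varepsilon^2/R)$. The divergence between the two image laws is therefore $O(\varepsilon^2)$. For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $1/2$.

The sums $\sum_{a<b}S_\eta^{a,b}(z)$ and $\sum_{a<b}\rho_\eta^{a,b}(z)$ are invariant under relabelling. Each differs between the two hypotheses by a positive constant times $R^{-1/2}$. So the two parameters, and the two coherence arrays, are at distance of order $R^{-1/2}$ even after relabelling. Le Cam's two-point argument (Tsybakov 2009, Chap. 2) gives part 3 in both cases. ∎
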